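# Refitting at Test Time: Structured Prediction from Few Examples When Only the Scores Concentrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds that explain how joint inference can be learned from a few large examples rely on mixing conditions for the whole data distribution. We show that it suffices for the score of the true labeling to concentrate. For every distribution and every class of scoring functions, a randomized predictor that refits its model on the test input has expected Hamming loss at most the best structured hinge risk in the class, plus the uniform deviation of the true-label scores. For linear models with weights of norm at most $B$, the excess after $m$ examples is at most $2B\sigma/\sqrt m$, where $\sigma^2$ is the total variance of the per-site feature vector. For $n$ sites with bounded degree, bounded features and summable feature covariances, this is $O(B/\sqrt{mn})$, whatever the number of parameters. The bound $B\sigma/\sqrt m$ is minimax optimal when $B\ge1$, $\sigma\le\min\{B/\sqrt m,\sqrt m/B\}$ and $n$ is large enough. No learner that fixes its weights during training and predicts by MAP inference has the same guarantee.

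**Keywords:** structured prediction, learning theory, dependent data, oracle inequalities

## 1. Introduction

One annotated image or social network can contain a million labels. Models fitted to a handful of such examples often predict well, yet bounds that count only the number of examples, $m$, say nothing about them. London, Huang and Getoor (2016) gave an explanation. Consider a pairwise Markov random field (MRF) on a bounded-degree graph with $n$ sites, with $d$ weights of norm at most $B\ge1$. Their results bound its Hamming risk by its empirical hinge loss plus

$$\tilde O\left(B\,\|\Gamma\|_\infty\sqrt{\frac{d+B^2}{mn}}\right).\tag{1}$$

The matrix $\Gamma$ records how much one site can change the joint law of the others, under the worst possible conditioning. They ask whether weaker conditions suffice, and whether $\Gamma$ can be estimated. They also expect that $d$ cannot be removed from bounds of their type.

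The mixing condition is there because of joint inference. The hinge loss maximizes over all labelings, so it is a global function of the example. Weak correlations make sums of local terms concentrate, but they do not control global functions.

We avoid having to control that function. There is a known loss, lying between the Hamming and hinge losses, whose global part depends only on the input. The input is available when we predict, so this part can be computed rather than estimated. What remains is the score of the true labeling, which for an MRF is a sum of local terms.

The resulting learner refits its model on each test input. For every distribution, it satisfies

$$\mathbb E[\text{Hamming loss}]\le\min_{\|w\|\le B}\mathbb E[\text{hinge loss of }w]+\frac{2B\sigma}{\sqrt m},\tag{2}$$

where $\sigma^2$ is the total variance of the per-site feature vector. Under the assumptions behind Equation 1, $\sigma=O(\|\Gamma\|_\infty/\sqrt n)$, so $d$ and the logarithmic factors disappear. Much weaker assumptions also make $\sigma$ small.

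### 1.1 Related Work

Most bounds for structured prediction decrease only with $m$ (Taskar et al., 2004; Cortes et al., 2016; Mustafa et al., 2021; Li and Liu, 2021). London et al. (2013, 2016) obtained bounds that also decrease with $n$. Boll and Schnörr (2023) replaced $\Gamma$ by a Wasserstein dependency matrix, which likewise constrains conditional laws of the whole example. Ciliberto et al. (2019) obtained the rate $(mn)^{-1/4}$ under locality assumptions.

Sums of local terms are well understood under dependency graphs (Usunier et al., 2006) and Dobrushin's condition (Dagan et al., 2019; Chen et al., 2026). London et al. (2016) observed that tools for such sums do not apply to losses involving joint inference. Our main theorem is a reduction that makes them applicable.

The loss we use comes from adversarial prediction (Fathony et al., 2018) and max-min margin Markov networks (Nowak-Vila et al., 2020), and rests on the duality of Grünwald and Dawid (2004). Bounding excess risk by the error in feature moments is also an established idea (Dudík et al., 2007; Mazuelas et al., 2020; Li et al., 2022). Balsubramani and Freund (2015) use it with unlabeled test points. Steinhardt and Liang (2016) use it with moments estimated from unlabeled data. Our Proposition 4 is the same elementary argument, and we claim neither it nor the loss as new. To our knowledge, these ideas have not been used to obtain rates in the size of an example.

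We also borrow the exchangeability argument of Haussler et al. (1994). Our high-probability bound combines optimistic mirror descent (Rakhlin and Sridharan, 2013) with the use of a negative regret term to absorb a variance (van der Hoeven et al., 2023).

### 1.2 Our Contributions

Our main result, Theorem 1, reduces learning with joint inference to uniform convergence of true-label scores. It assumes no mixing, stability or linearity. Its benchmark is the hinge risk, or the smaller max-min risk. It gives the same excess for the log-loss of conditional random fields. Theorem 2 is a high-probability version for linear models.

For bounded-degree graphs and bounded features, the reduction gives the rate $1/\sqrt{mn}$ under summable feature covariances. It gives the same rate for most parameters, at any temperature, of an exponential family built on finitely many such features. The labels may even be arbitrarily dependent, provided the observations are conditionally independent and have linearly independent class means, estimated to accuracy $O(1/\sqrt n)$.

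Theorem 3 shows that Equation 2 is optimal up to a constant, in the range stated in the abstract. Theorem 4 shows that it cannot be proved for max-margin training, or for any other method that predicts by MAP inference with fixed weights.

### 1.3 Organization

Section 2 fixes notation, and Section 3 introduces split losses. Section 4 bounds the statistical quantity that appears in our results. Section 5 proves the risk bounds, and Section 6 applies them. Section 7 gives the lower bounds, and Section 8 discusses limitations.

## 2. Preliminaries

### 2.1 Notational Conventions

An example is $z=(x,y)\in\mathcal X^n\times\mathcal Y^n$, with $\mathcal Y$ finite. Unless stated otherwise, labels are standard basis vectors. Let $D_{\rm H}$ denote Hamming distance. Let $\mathcal R$ be the set of tuples $r=(r_1,\dots,r_n)$ of probability vectors on $\mathcal Y$, and put

$$D_1(y,r)\triangleq\sum_{i=1}^n(1-r_i\cdot y_i).$$

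This is the expected Hamming distance from $y$ when label $i$ is drawn from $r_i$. We call $D_1(y,r)/n$ the *Hamming loss* of $r$.

### 2.2 Structured Prediction

A hypothesis is a real-valued scoring function $h(x,y)$, and $\mathcal H$ is a class of them. *MAP inference* maximizes $h(x,\cdot)$. The structured hinge loss is

$$L_{\rm hinge}(h,z)\triangleq\frac1n\max_{y'}\big[D_{\rm H}(y,y')+h(x,y')-h(x,y)\big].$$

A *linear class* consists of the scores $w\cdot f(x,y)$, where $w$ ranges over the ball $\mathcal W$ of radius $B$ in a separable Hilbert space. Its *per-site feature vector* is $F(z)\triangleq f(x,y)/n$.

A *pairwise MRF* is a linear class with $f=\sum_c f_c(x_c,y_c)$, where the cliques $c$ are the nodes and edges of a simple graph. We write $\Delta\ge1$ for a bound on the degree, so there are at most $n(1+\Delta/2)$ cliques. The MRF is *normalized* if $\|f_c\|\le1$ always. The features of London et al. (2016) are normalized when $\|x_i\|\le1$.

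### 2.3 Learning and Generalization

The training examples $Z^{(1)},\dots,Z^{(m)}$ and the test example $Z=(X,Y)$ are independent draws from a distribution $\mathbb D$. Dependence within an example is unrestricted. The risk of $h$ under a loss $L$ is $\overline L(h)\triangleq\mathbb E\,L(h,Z)$.

We assume that scores are integrable, that the suprema below are measurable, and that minimizers exist and are selected measurably.

## 3. Split Losses

The following notion takes the place of stability in our analysis.

**Definition 1.** A *splitting* of a nonnegative loss $L$ is a representation

$$L(h,z)=\Omega(h,x)-S(h,z)$$

by known functions, where $\Omega$ does not depend on the labels. It is *canonical* if $S(h,z)=h(x,y)/n$.

The per-site log-loss of a conditional random field, $L_{\log}$, has a canonical splitting with $\Omega(h,x)=\frac1n\ln\sum_{y'}e^{h(x,y')}$. The hinge loss generally has none, because $y$ appears inside its maximization. The *max-min loss* replaces that occurrence of $y$ by a prediction:

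$$\Omega_{\rm mm}(h,x)\triangleq\frac1n\min_{r\in\mathcal R}\max_{y'}\big[D_1(y',r)+h(x,y')\big],\qquad L_{\rm mm}(h,z)\triangleq\Omega_{\rm mm}(h,x)-\frac{h(x,y)}n.$$

Let $r_h(x)$ be a minimizing $r$. This is the prediction that we associate with $h$.

**Lemma 1.** *For every $h$ and $z$,*

$$\frac1nD_1(y,r_h(x))\le L_{\rm mm}(h,z)\le L_{\rm hinge}(h,z).$$

**Proof** For the first inequality, take $y'=y$ in the maximum. For the second, take $r=y$ in the minimum. ∎

For a linear class, both choices of $\Omega$ are convex in $w$. For $\Omega_{\rm mm}$, this holds because it is the partial minimum of a function that is jointly convex in $(w,r)$.

## 4. Statistical Tools

### 4.1 Quantifying Dependence

**Definition 2.** The *score deviation* of a splitting is

$$\mathfrak D_k\triangleq\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_{l=1}^k\big[S(h,Z^{(l)})-S(h,\tilde Z^{(l)})\big],$$

where all $2k$ examples are independent draws from $\mathbb D$.

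For a canonical splitting, $\mathfrak D_k$ involves neither inference nor the scores of incorrect labelings.

For a linear class, let $\sigma^2\triangleq\mathbb E\|F(Z)-\mathbb EF(Z)\|^2$. We may also subtract any known function of the input, $b(x)$, which we call a *baseline*. Subtracting $w\cdot b(x)$ from both terms of a canonical splitting gives a splitting with $S(w,z)=w\cdot(F(z)-b(x))$. Let $\sigma_b^2$ be the total variance of $F(Z)-b(X)$.

**Lemma 2.** *For a linear class with baseline $b$, $\mathfrak D_k\le B\sigma_b\sqrt{2/k}$.*

**Proof** The supremum is $B$ times the norm of an average of $k$ independent centered vectors, each with second moment $2\sigma_b^2$. Apply Jensen's inequality. ∎

### 4.2 Bounded Dependence Conditions

We first recall the dependency matrix of London et al. (2016, Definition 6), with no bad inputs. Sites are revealed in a fixed order, and the unrevealed sites may be rearranged at each step. The matrix $\Gamma$ is upper triangular with unit diagonal. For $i<j$, condition on the first $i$ sites. The $(i,j)$ entry is the largest total variation change in the law of the sites in positions $j,\dots,n$ that results from changing the $i$th value. The norm $\|\Gamma\|_\infty$ is the largest row sum.

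We use one fact, proved in their Appendix A.3. If $|\varphi(z)-\varphi(z')|\le\beta D_{\rm H}(z,z')$ for all $z,z'$, then each increment of the Doob martingale of $\varphi(Z)$, in this order, has magnitude at most $\beta\|\Gamma\|_\infty$.

**Proposition 1.** *For a normalized pairwise MRF, let*

$$\varrho\triangleq\max_c\sum_{c'}\big|\mathbb E\,(f_c-\mathbb Ef_c)\cdot(f_{c'}-\mathbb Ef_{c'})\big|,\qquad\sigma_\Gamma\triangleq\frac{2(\Delta+1)\|\Gamma\|_\infty}{\sqrt n}.$$

*Then $\sigma^2\le(1+\Delta/2)\varrho/n$ and $\sigma\le\sigma_\Gamma$.*

**Proof** The first bound follows by expanding the variance. For the second, changing one site changes at most $\Delta+1$ cliques. Hence, for every unit vector $u$, the fact above applies to $u\cdot F$ with $\beta=2(\Delta+1)/n$. Letting $u$ range over a countable dense set shows that each Doob increment of $F$ has norm at most $\sigma_\Gamma/\sqrt n$. The $n$ increments are orthogonal. ∎

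Small variance is also the typical case in an exponential family. The next statement is a quantitative form of the classical fact that a free energy is differentiable at almost every parameter.

**Proposition 2.** *Suppose $F$ takes values in $[-R,R]^d$. Let $\mathbb D_0$ be any distribution, and let $\mathbb D_\theta(dz)\propto e^{n\theta\cdot F(z)}\mathbb D_0(dz)$. If $\theta$ is uniform on any axis-parallel cube of side $s$, then $\mathbb E_\theta\,\sigma^2(\mathbb D_\theta)\le 2Rd/(sn)$.*

**Proof** The derivative of $\mathbb E_{\mathbb D_\theta}F_j$ in $\theta_j$ is $n\operatorname{Var}_{\mathbb D_\theta}F_j$. Its integral over any interval of $\theta_j$ is at most $2R$. Average over the cube and sum over $j$. ∎

For nonlinear potentials we can use graph coloring, as in Usunier et al. (2006).

**Proposition 3.** *Let $\mathcal H$ consist of the scores $\sum_{c\in\mathcal C}\psi(c,z_c)$, $\psi\in\Psi$. Suppose that $\mathbb E\sup_\psi\sum_{j=1}^N\epsilon_j\psi(u_j)\le K\sqrt N$ for all $N$ and all arguments $u_1,\dots,u_N$, where the $\epsilon_j$ are independent uniform signs. Suppose also that $\mathcal C$ can be partitioned into $\chi$ classes, within each of which the $Z_c$ are mutually independent. Then a canonical splitting has*

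$$\mathfrak D_k\le\frac{2K}n\sqrt{\frac{\chi|\mathcal C|}k}.$$

**Proof** Bound the supremum by the sum of the suprema over the classes. By symmetrization, a class of $N_a$ cliques contributes at most $2K\sqrt{kN_a}/(kn)$. Finally, $\sum_a\sqrt{N_a}\le\sqrt{\chi|\mathcal C|}$. ∎

## 5. Risk Bounds

We begin with a deterministic inequality for a batch of inputs. We then make the test input one member of an exchangeable batch.

### 5.1 Refitting

Fix a splitting. Given inputs $x^1,\dots,x^k$ and an estimate $\hat S:\mathcal H\to\mathbb R$, *refitting* selects

$$\hat h\in\operatorname*{arg\,min}_{h\in\mathcal H}J(h),\qquad J(h)\triangleq\frac1k\sum_{l=1}^k\Omega(h,x^l)-\hat S(h).\tag{3}$$

**Proposition 4.** *Let $y^1,\dots,y^k$ be any labelings, and put $e(h)\triangleq\hat S(h)-\frac1k\sum_lS(h,z^l)$. For every $h\in\mathcal H$,*

$$\frac1k\sum_lL(\hat h,z^l)=J(\hat h)+e(\hat h)\le\frac1k\sum_lL(h,z^l)+e(\hat h)-e(h).$$

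**Proof** The average loss of any $h$ equals $J(h)+e(h)$, and $J(\hat h)\le J(h)$. ∎

Take $k=1$, a linear class, the loss $L_{\rm mm}$, and $\hat S(w)=w\cdot\hat F$ for any vector $\hat F$. Lemma 1 then gives, for every test example,

$$\frac1nD_1(y,r_{\hat w}(x))\le\min_{w\in\mathcal W}L_{\rm hinge}(w,z)+2B\|\hat F-F(z)\|.\tag{4}$$

The vector $\hat F$ may come from a training network with a different graph and a different size. The benchmark is the best weight vector for the test example itself.

### 5.2 The Main Theorem

Let $k\triangleq\lceil m/2\rceil$. The *refitting learner* proceeds as follows.

1. Set $\hat S(h)\triangleq\frac1k\sum_{l=1}^kS(h,Z^{(l)})$.
2. Given the test input $X$, put $X^{(k+1)},\dots,X^{(2k-1)},X$ in uniformly random order, and solve Equation 3 on these $k$ inputs.
3. Use $\hat h$ on $X$. For the max-min loss, predict $r_{\hat h}(X)$.

When $m=1$, the training example supplies $\hat S$ and the batch is the test input alone.

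**Theorem 1.** *For every distribution $\mathbb D$, class $\mathcal H$, splitting and $m\ge1$, the refitting learner satisfies*

$$\mathbb E\,L(\hat h,Z)\le\mathbb E\,J(\hat h)+\mathfrak D_k\le\inf_{h\in\mathcal H}\overline L(h)+\mathfrak D_k.$$

*In particular, for the max-min loss,*

$$\mathbb E\,\frac1nD_1(Y,r_{\hat h}(X))\le\inf_{h\in\mathcal H}\overline L_{\rm mm}(h)+\mathfrak D_k\le\inf_{h\in\mathcal H}\overline L_{\rm hinge}(h)+\mathfrak D_k.$$

**Proof** Let $Z^1,\dots,Z^k$ be the shuffled batch, together with its labels. These examples are independent draws from $\mathbb D$, independent of $\hat S$. The position of the test example is uniform, and is independent of $\hat S$ and the shuffled batch. It is therefore independent of $\hat h$ as well, so

$$\mathbb E\,L(\hat h,Z)=\mathbb E\,\frac1k\sum_lL(\hat h,Z^l).$$

By Proposition 4, the right side is at most $\mathbb EJ(\hat h)+\mathbb E\sup_he(h)$. The last term is $\mathfrak D_k$.

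For each fixed $h$ we have $\mathbb E\,e(h)=0$, so $\mathbb EJ(\hat h)\le\mathbb EJ(h)=\overline L(h)$. This proves the first claim. The second follows from Lemma 1. ∎

The proof never compares $\Omega(\hat h,X)$ with its mean. That term may be unstable, and it may fluctuate by a constant however large $n$ is.

**Corollary 1.** *For a linear class with baseline $b$, the excess in Theorem 1 is at most $2B\sigma_b/\sqrt m$. Taking $b=0$ gives Equation 2.*

This follows from Lemma 2 and $k\ge m/2$. The learner does not need to know $\sigma$. If it is wanted, $\frac12\|F(Z^{(1)})-F(Z^{(2)})\|^2$ is an unbiased estimate of $\sigma^2$.

### 5.3 High-Probability Bounds

Theorem 1 averages over the training set. For linear classes, a proximal form of refitting gives a bound that holds with high probability.

Let $L$ be $L_{\rm mm}$ or $L_{\log}$, split canonically. Let $\hat F$ be the mean of $F$ over the first $k$ examples. For $\lambda>0$ and a center $v\in\mathcal W$, define

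$$w(v,x)\triangleq\operatorname*{arg\,min}_{w\in\mathcal W}\ \Omega(w,x)-w\cdot\hat F+\frac\lambda2\|w-v\|^2.$$

Let $\Pi$ be the projection onto $\mathcal W$. Set $v_1=0$ and, for $l<k$,

$$v_{l+1}\triangleq\Pi\Big(w(v_l,X^{(k+l)})+\big(F(Z^{(k+l)})-\hat F\big)/\lambda\Big).$$

On a test input $x$, the predictor draws $l$ uniformly from $\{1,\dots,k\}$ and uses $w(v_l,x)$.

**Theorem 2.** *Fix $\lambda>0$ and $\delta\in(0,1)$, and let $\tau^2\triangleq\sigma^2+\|\hat F-\mathbb EF\|^2$. With probability at least $1-\delta$ over the training set,*

$$\frac1k\sum_{l=1}^k\mathbb E_Z\,L(w(v_l,X),Z)\le\min_{w\in\mathcal W}\overline L(w)+\frac{16\lambda B^2\ln(e/\delta)}k+\frac{\tau^2}\lambda.$$

*If $\Pr\{\tau>\tau_0\}\le\delta$ and $\lambda=\frac{\tau_0}{4B}\sqrt{k/\ln(e/\delta)}$, the excess is at most $8B\tau_0\sqrt{\ln(e/\delta)/k}$ with probability at least $1-2\delta$.*

The proof is in Appendix A. By Chebyshev's inequality, one can always take $\tau_0^2=\sigma^2(1+1/(k\delta))$.

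For a normalized pairwise MRF, one can also take $\tau_0^2=\sigma_\Gamma^2(1+2\ln(2/\delta)/k)$. Indeed, a martingale in a Hilbert space that starts at zero and has increments of norm at most $a_j$ exceeds norm $t$ with probability at most $2\exp(-t^2/(2\sum_ja_j^2))$ (Pinelis, 1994). By the proof of Proposition 1, this applies to $\hat F-\mathbb EF$ with $\sum_ja_j^2=\sigma_\Gamma^2/k$.

### 5.4 Computation

For a linear class and the canonically split max-min loss, Equation 3 amounts to minimizing the convex function

$$(w,r^1,\dots,r^k)\mapsto\frac1{kn}\sum_l\max_{y'}\big[D_1(y',r^l)+w\cdot f(x^l,y')\big]-w\cdot\hat F.$$

A subgradient costs $k$ calls to MAP inference with modified node potentials, which is the oracle used in max-margin training.

Suppose $\|F\|\le R$ everywhere. In the variables $w/B$ and $r^l/\sqrt{kn}$, the domain has diameter $O(1)$ and the function is $O(1+BR)$-Lipschitz. Projected subgradient descent therefore reaches accuracy $\epsilon$ in $O((1+BR)^2/\epsilon^2)$ steps. Taking $y'=y^l$, as in Lemma 1, shows that predicting with the resulting $r^l$ adds at most $\epsilon$ to the bound.

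The maximum may also be taken over a linear programming relaxation, since the true labeling remains feasible. The benchmark then becomes the relaxed hinge loss, and each step takes polynomial time on any graph.

## 6. Example Applications

In this section, the *excess* is the expected Hamming loss minus the best hinge risk in the class.

### 6.1 Weakly Correlated Features

**Example 1.** For a normalized pairwise MRF, Corollary 1 and Proposition 1 bound the excess by

$$\frac{B}{\sqrt{mn}}\min\Big\{4(\Delta+1)\|\Gamma\|_\infty,\ \sqrt{2(\Delta+2)\varrho}\Big\}.$$

The first term improves on the rate in Equation 1 under the same assumptions, and it allows infinitely many weights. The second term involves only covariances between pairs of cliques.

**Example 2.** Take a normalized pairwise MRF with $d$ weights, and data from the family $\mathbb D_\theta$ of Proposition 2. Here $R\le1+\Delta/2$. By Markov's inequality, for all but a fraction $\delta$ of the parameters in any axis-parallel cube of side $s$, the excess is at most

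$$2B\sqrt{\frac{(\Delta+2)d}{\delta s\,mn}}.$$

The cube may lie at arbitrarily low temperature. The base measure is arbitrary, so the model need not be well specified.

### 6.2 Nonlinear Potentials

**Example 3.** Under the conditions of Proposition 3, with $|\mathcal C|=O(n)$, the excess is $O(K\sqrt{\chi/(mn)})$. The size of the label set does not enter except through $K$. Neural potentials of fixed depth, with bounded inputs and weight norms, satisfy the condition on $\Psi$ (Golowich et al., 2018). In that case Equation 3 is no longer convex.

### 6.3 Arbitrarily Dependent Labels

In their Example 4, London et al. (2016) draw labels from an arbitrary distribution and add independent Gaussian noise to class means. Their bound contains a dependency matrix, so it becomes vacuous when the labels are strongly dependent. A baseline removes this restriction when the class means are linearly independent.

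**Example 4.** Use the features $x_iy_i^\top$ and $y_iy_j^\top$, with each edge given a fixed orientation. Suppose that $X_i=MY_i+\xi_i$, where the columns of $M$ have norm at most one. Given the labels, the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le1$.

Let $\hat M$ be a fixed estimate of $M$, with full column rank and pseudoinverse $\hat M^+$. Let $\epsilon$ be the largest error in one of its columns, let $\kappa\triangleq\max\{1,\|\hat M^+\|\}$, and assume $\kappa\epsilon\le1$. Put $\phi_i\triangleq\hat M^+x_i$, and define

$$b(x)\triangleq\frac1n\Big(\hat M\operatorname{diag}\big(\textstyle\sum_i\phi_i\big),\ \sum_{ij}\phi_i\phi_j^\top\Big),\qquad\eta\triangleq6\Delta\kappa\Big(\epsilon+\frac\kappa{\sqrt n}\Big),$$

where the second sum is over edges. Then:

1. For every distribution of the labels, the learner with baseline $b$ has excess at most $2B\eta/\sqrt m$.
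2. For every fixed test labeling $y$, refitting with $\hat F=b(X)$ has expected Hamming loss at most $\mathbb E\min_{w\in\mathcal W}L_{\rm hinge}(w,(X,y))+2B\eta$.

The proof is in Appendix B.

The class averages of one additional labeled network, with at least $N$ sites of each label, give $\mathbb E\epsilon^2\le|\mathcal Y|/N$. For a fixed $M$ of full column rank and $N$ proportional to $n$, the first bound is thus $O(B\Delta/\sqrt{mn})$ at any fixed confidence level.

### 6.4 Partially Labeled Networks

**Example 5.** Fix any network $z$ and any normalized pairwise MRF. Reveal the labels of $q$ cliques drawn uniformly with replacement. Let $\hat F$ be the mean of their feature vectors, multiplied by the number of cliques and divided by $n$. Then $\mathbb E\|\hat F-F(z)\|\le(1+\Delta/2)/\sqrt q$. By Equation 4, the expected Hamming loss on the whole network is at most

$$\min_{w\in\mathcal W}L_{\rm hinge}(w,z)+\frac{B(\Delta+2)}{\sqrt q}.$$

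No assumption is made about how the network was generated.

## 7. Lower Bounds

### 7.1 Optimality of the Rate

**Theorem 3.** *Let $B\ge1$, $m\ge1$, $0<\sigma_0\le\min\{B/\sqrt m,\sqrt m/B\}$ and $n\ge2B/(\sigma_0\sqrt m)$. There is a normalized MRF such that, for every learner, some distribution with $\sigma\le\sigma_0$ and $\min_{w\in\mathcal W}\overline L_{\rm hinge}(w)=0$ forces expected Hamming loss at least $B\sigma_0/(46\sqrt m)$.*

**Proof** Use labels $\pm1$, no edges, and $f=\sum_iy_ix_i$. Put $d=\lfloor B^2\rfloor$, $a=\frac{\sigma_0}2\sqrt{m/d}$ and $a'=\lfloor an\rfloor/n$. Since $an\ge1$, we have $a'\ge a/2$.

Form $\lceil d/(2m)\rceil$ disjoint blocks of $a'n$ sites. They fit, because $a(1+d/(2m))\le\sqrt2/2+1/4<1$. Distribute the indices $1,\dots,d$ among the blocks, at most $2m$ to each.

Fix signs $s\in\{\pm1\}^d$ and orthonormal vectors $e_0,\dots,e_d$. In each example, each block independently displays at most one of its indices, each with probability $1/(2m)$. A block displaying $j$ has $(x_i,y_i)=(e_j,s_j)$ at every site. All other sites have $(e_0,+1)$.

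The vector $\frac12(e_0+\sum_js_je_j)$ has norm at most $B$ and zero hinge loss. Bounding each block's variance by its second moment about $a'e_0$ gives $\sigma^2\le a^2d/m\le\sigma_0^2$.

Now draw $s$ uniformly. Index $j$ is absent from the training set with probability at least $1/2$. Independently, it appears in the test example with probability $1/(2m)$. When both happen, any learner mislabels half of that block in expectation. The expected loss is therefore at least

$$\frac{da'}{8m}\ge\frac{\sigma_0}{32}\sqrt{\frac dm}\ge\frac{B\sigma_0}{46\sqrt m}.\qquad∎$$

### 7.2 Fixed Weights Do Not Suffice

A *fixed-weight learner* maps the training set to a weight vector of any norm. It then predicts by MAP inference, breaking ties uniformly at random. Max-margin, likelihood and pseudo-likelihood training, followed by MAP inference, are examples.

**Theorem 4.** *There are absolute constants $c,C>0$ for which the following hold. All models are normalized pairwise MRFs with three labels and degree at most $C$.*

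*(a) For all $m,p\ge1$ and infinitely many $n$, there are a model with two weights and two distributions as follows. Under each distribution, any $p$ sites are independent and $\min_{\|w\|\le C}\overline L_{\rm hinge}(w)\le Ce^{-n/2}$. Every fixed-weight learner has expected Hamming loss at least $c/m$ under one of them.*

*(b) For $m=1$ and infinitely many $n$, there are a model and a family of distributions with independent sites as follows. Every fixed-weight learner has expected Hamming loss at least $\min_{\|w\|\le Cn^{1/4}}\overline L_{\rm hinge}(w)+c$ under one of them.*

The proof is in Appendix C. Part (a) shows that local independence cannot replace mixing for fixed weights. Part (b) shows that fixed weights cannot attain the rate $B/\sqrt n$ even when $\|\Gamma\|_\infty=1$. Both constructions have $\sigma=0$, so refitting incurs no excess on them. Their true labelings are constant, so they are evidence against fixed weights in the given model, and not against every other method.

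## 8. Discussion

To compete with the best hinge risk, a learner needs to estimate only the scores of true labelings. Joint inference adds no further statistical cost, provided the model is refitted on the test input. For linear models, the relevant measure of dependence is the variance of one vector. Parameter tying helps to the extent that it keeps $B\sigma$ small.

The approach has costs. Each prediction requires an optimization, and the prediction is randomized. Our MRF bounds depend on the degree, whereas those of London et al. (2016) do not when the edge features ignore the observations. Their results also hold uniformly over fixed weights, and they cover other stable losses.

One such loss is the ramp loss, which subtracts $\max_{y'}h(x,y')$ in place of $h(x,y)$. Equation 2 is false with the ramp risk as its benchmark. To see this, take labels $\pm1$ and $f=\sum_iy_ix_i$. Let two thirds of the sites have $(x_i,y_i)=(1/2,s)$ and the rest have $(1,-s)$, so that $F=0$. In each example, let $s$ equal an unknown sign $\theta$ with probability $3/5$. The weight $w=\theta$ has ramp risk $7/15$. After one example, every learner has Hamming risk at least $12/25$ on average over $\theta$.

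We leave open whether Theorem 1 has a high-probability version for general classes. We also leave open whether its rate can be improved for small hinge risk under mixing. Theorem 3 rules out such an improvement, within its range, under a variance bound alone.

## Appendix A. Proof of Theorem 2

Condition on $\hat F$, and let $u$ minimize $\overline L$ over $\mathcal W$. Consider one update from a center $v$ on an example $z$. Write $w=w(v,x)$, $\xi=F(z)-\hat F$ and $v^+=\Pi(w+\xi/\lambda)$.

The objective defining $w$ is $\lambda$-strongly convex, so

$$\big[\Omega(w,x)-w\cdot\hat F\big]-\big[\Omega(u,x)-u\cdot\hat F\big]\le\frac\lambda2\big(\|u-v\|^2-\|u-w\|^2-\|w-v\|^2\big).$$

Projection does not increase distances, so

$$(u-w)\cdot\xi\le\frac\lambda2\big(\|u-w\|^2-\|u-v^+\|^2\big)+\frac{\|\xi\|^2}{2\lambda}.$$

For the same reason, $\|v^+-w\|\le\|\xi\|/\lambda$, and hence $\|w-v\|^2\ge\frac12\|v^+-v\|^2-\|\xi\|^2/\lambda^2$. Adding the two displays and using this bound gives

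$$L(w,z)-L(u,z)\le\frac\lambda2\Big(\|u-v\|^2-\|u-v^+\|^2-\frac12\|v^+-v\|^2\Big)+\frac{\|\xi\|^2}\lambda.$$

Let $A\triangleq(\|u-v\|^2-\|u-v^+\|^2)/(32B^2)$. All three points lie in $\mathcal W$, so $|A|\le\|v^+-v\|/(8B)\le1/4$. Therefore

$$L(w,z)-L(u,z)\le16\lambda B^2(A-A^2)+\|\xi\|^2/\lambda.\tag{5}$$

Let $A_l$ be the value of $A$ in the update from $v_l$. For $l=k$, perform that update on an independent auxiliary example. Let $c_l$ be the conditional expectation of $A_l-A_l^2$ given the earlier examples. It is a function of $v_l$, and so of the training set.

Since $\mathbb E\|\xi\|^2=\tau^2$, Equation 5 gives

$$\mathbb E_Z\,L(w(v_l,X),Z)-\overline L(u)\le16\lambda B^2c_l+\tau^2/\lambda.\tag{6}$$

For $|a|\le1$ we have $e^{-a}\le1-a+a^2$. The conditional expectation of $e^{-A_l}$ is thus at most $e^{-c_l}$, and

$$\mathbb E\exp\Big(\sum_lc_l-\sum_lA_l\Big)\le1.$$

The sum of the $A_l$ telescopes and is at most one. By Markov's inequality, $\sum_lc_l\le\ln(e/\delta)$ with probability at least $1-\delta$. Averaging Equation 6 over $l$ proves the first claim. The second follows by substitution and a union bound. ∎

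## Appendix B. Proof of Example 4

By Corollary 1 and Equation 4, it suffices to prove that $\mathbb E\|b(X)-F(X,y)\|^2\le\eta^2$ for every fixed $y$. We bound the root mean square Frobenius norm of each term in the difference.

Write $\phi_i=u_i+\zeta_i$, where $u_i=\hat M^+My_i$ and $\zeta_i=\hat M^+\xi_i$. Then $\|u_i-y_i\|\le\kappa\epsilon$ and $\|u_i\|\le2$. The $\zeta_i$ are independent and centered, with $\mathbb E\|\zeta_i\|^2\le\kappa^2$.

*Nodes.* With bars denoting averages over sites, the difference is

$$\hat M\operatorname{diag}(\bar\phi-\bar y)+(\hat M-M)\operatorname{diag}(\bar y)-\frac1n\sum_i\xi_iy_i^\top.$$

The columns of $\hat M$ have norm at most two. The three terms therefore contribute at most $2\kappa(\epsilon+n^{-1/2})$, $\epsilon$ and $n^{-1/2}$.

*Edges.* The difference is

$$\frac1n\sum_{ij}\Big[(u_iu_j^\top-y_iy_j^\top)+(\zeta_iu_j^\top+u_i\zeta_j^\top)+\zeta_i\zeta_j^\top\Big].$$

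There are at most $n\Delta/2$ edges, so the first part contributes at most $\frac32\Delta\kappa\epsilon$. Grouped by the index of $\zeta$, the second part is an average of independent centered terms of norm at most $2\Delta\|\zeta_i\|$. It contributes at most $2\Delta\kappa/\sqrt n$.

The terms of the third part are orthogonal, because two distinct edges always have an endpoint that they do not share. This part contributes at most $\kappa^2\sqrt{\Delta/n}$.

The six contributions sum to at most $\eta$. ∎

## Appendix C. Proof of Theorem 4

Let $\Delta=138$. Lubotzky et al. (1988) construct connected $\Delta$-regular graphs of arbitrarily large size and girth whose second adjacency eigenvalue is at most $2\sqrt{\Delta-1}$. Let $G_0$ be one, with $N$ vertices. By the spectral bound on edge expansion, every vertex set $A$ has edge boundary $|\partial A|\ge\min\{|A|,N-|A|\}$.

In both parts, the graph consists of disjoint copies of $G_0$, and each observation includes the index of its copy. The labels are $\{0,\pm1\}$, and the true labeling is zero. For a labeling of one copy, $A$ denotes its set of nonzero, and hence mislabeled, sites.

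The clique features below are bounded by an absolute constant. Dividing them by that constant and multiplying the weights by it normalizes the model.

### C.1 Part (a)

Take two copies, indexed by $t=\pm1$. Each edge has a sign $x_{ij}$, stored at one of its endpoints. Copy $t$ has score $w_0U+w_1t|A|$, where

$$U\triangleq\sum_{ij}x_{ij}y_iy_j-\frac{3\Delta}8|A|-\Delta|\partial A|.$$

A copy is *random* if its edge signs are independent and uniform. It is *planted* if $x_{ij}=g_ig_j$ for independent uniform signs $g_i$. Under $\mathbb D_s$, copy $-s$ is random. Independently, copy $s$ is planted with probability $1/(2m)$, and is otherwise random.

If the girth exceeds $p\Delta$, the edges stored at any $p$ sites form a forest. Planted signs on a forest are independent and uniform, so any $p$ sites are independent.

*A good weight vector exists.* We always have $U\le\Delta|A|/8$. In a random copy, Hoeffding's inequality and a union bound show that $\sum_{ij}x_{ij}y_iy_j\le\Delta N/8$ for all $y\in\{\pm1\}^N$, except with probability $2^Ne^{-\Delta N/64}\le e^{-N}$. By multilinearity, the same bound then holds on $\{0,\pm1\}^N$.

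On this event, $U\le-\Delta|A|/4$. If $|A|\le N/2$, this follows from $\sum_{ij}x_{ij}y_iy_j\le\Delta|A|/2$ and $|\partial A|\ge|A|$. Otherwise it follows from $\Delta N/8-\Delta(N-|A|)\le\Delta|A|/8$.

Take $w=(1,-3\Delta s/16)$. Except with probability $e^{-N}$, each copy has score at most $-\Delta|A|/16\le-|A|$, and the hinge loss is zero. The hinge loss of $w$ is always bounded by a constant, and $n=2N$. This gives the bound on the hinge risk.

*Every weight vector fails on one planted copy.* Given $w\ne0$, choose $t$ with $tw_1\ge0$, and suppose copy $t$ is planted. Some labeling of that copy has score at least $\|w\|_1N$. If $w_0\ge0$, take $y=g$, for which $U=\Delta N/8$. If $w_0<0$, use the fact that $U$ has mean $-3\Delta N/8$ over $\{\pm1\}^N$.

Every labeling has score at most $2\Delta^2\|w\|_1|A|$. So every MAP labeling has $|A|\ge N/(2\Delta^2)$, and Hamming loss at least $1/(4\Delta^2)$. If $w=0$, take $t=1$; the expected loss is then $2/3$.

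Draw $s$ uniformly. With probability at least $1/2$, no training example has a planted copy. Given this event, the learned weights are independent of $s$, so $t=s$ with probability $1/2$. Copy $s$ of the test example is planted with probability $1/(2m)$. The expected loss is at least $1/(32\Delta^2m)$. ∎

### C.2 Part (b)

The construction balances a weak uniform field against the fluctuations of a strong random field, as in the argument of Imry and Ma (1975).

Take $N$ copies, so that $n=N^2$. Given $\theta\in\{\pm1\}^N$, the sites of copy $j$ carry independent signs $x_i$ with mean $\theta_j/\sqrt N$. Copy $j$ has score $w_0U+w_j\sum_iy_i$, where

$$U\triangleq\sum_ix_iy_i-\frac{T|A|}{\sqrt N}-10\cdot\#\{\text{edges with unequal labels}\}.$$

The constant $T$ is chosen below, and we assume $\sqrt N\ge T+1$. Put $\zeta_j\triangleq N^{-1/2}\sum_ix_i-\theta_j$. This variable has variance at most one, and it converges in law to a standard normal variable $\zeta$.

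*A good weight vector exists.* Take $w_0=2\sqrt N$ and $w_j=-2\theta_j$, so that $\|w\|=\sqrt8\,n^{1/4}$. Each node potential has magnitude at most $2w_0$.

Suppose $q$ sites of a copy differ from its most frequent label. By expansion, at least $q/2$ edges have unequal labels. Giving those sites the most frequent label gains at least $5w_0q$ on the edges. It loses at most $(4w_0+1)q$ in node potentials and Hamming distance. So the maximum in the hinge loss is attained at a labeling that is constant on each copy.

The hinge risk is therefore the average over $j$ of $2\,\mathbb E(|\zeta_j|-T+\frac12)_+$. By uniform integrability, it converges to

$$2\,\mathbb E\big(|\zeta|-T+\tfrac12\big)_+.\tag{7}$$

*Inaccurate weights fail.* First suppose $w_0>0$. Rescale so that $w_0=1$, and put $\hat\theta_j=-\sqrt Nw_j$. The better of the two nonzero constant labelings has score $\sqrt N(|\zeta_j+\theta_j-\hat\theta_j|-T)$, which is at least $(|w_j|-2)N$. A labeling with $|A|\le N/2$ has score at most $(|w_j|-9)|A|$. Hence, whenever

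$$|\zeta_j+\theta_j-\hat\theta_j|>T,\tag{8}$$

every MAP labeling of copy $j$ has $|A|>N/2$.

Now suppose $w_0\le0$. Put $\hat\theta_j=0$ and $\omega=|w_0|+|w_j|$. Give each site the label $0$ or $\operatorname{sign}(w_j)$ uniformly at random, where $\operatorname{sign}(0)=1$. The expected score is at least $\omega N/2$. Every labeling has score at most $11\Delta\omega|A|$. So MAP inference has $|A|\ge N/(22\Delta)$ if $\omega>0$. If $\omega=0$, its expected loss on the copy is $2/3$.

In all cases, Equation 8 implies an expected loss of at least $1/(22\Delta)$ on copy $j$.

*Learned weights are often inaccurate.* Draw $\theta$ uniformly. The best test for $\theta_j$ from one example is the sign of $\sum_ix_i$ over copy $j$. Its error probability tends to $\Pr\{\zeta>1\}>0.15$. For large $N$, it follows that $|\theta_j-\hat\theta_j|\ge1$ with probability at least $0.15$.

Given $\theta$, the test example is independent of $\hat\theta_j$. The learner's expected Hamming loss is therefore at least

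$$\frac{0.15}{22\Delta}\Pr\{\zeta>T-1\}-o(1),$$

uniformly over learners. As $T\to\infty$, Equation 7 is $o(\Pr\{\zeta>T-1\})$. A large enough constant $T$ thus leaves a positive gap for all large $N$. ∎
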